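# Posterior Spread and Structural Dimension in Bayesian Density Regression with Gaussian Predictors and Blurred Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tokdar, Zhu and Ghosh (2010) suggested that a subspace projection model of too large a dimension has a diffuse posterior, and based a dimension selection rule on this idea. We show that the idea is false for general link priors. For standard normal predictors and a Gaussian scale mixture prior on the projection, it becomes true for *every* link prior once the projection is blurred by Gaussian noise with a Wishart covariance. The posterior of the surplus directions is then diffuse at every sample size and under every true conditional density. Suppose also that the truth is in the Kullback-Leibler support, and that the candidate dimensions include the true one and stay below the number of predictors. Then the selection rule is consistent whenever its level tends to zero subexponentially, however slowly. If in addition the links are bounded and the truth is locally bounded away from zero, posterior draws contain the central subspace up to an error of order $n^{-1/2}$. No smoothness is assumed. The proofs rest on the fact that the marginal likelihood is a supersolution for the Ornstein-Uhlenbeck semigroup acting on the irrelevant predictors.

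**Keywords:** Bayesian Inference, Dimension Reduction, Over-Specified Model, Semiparametric Model, Reverse Hypercontractivity

## 1 Introduction

Subspace projection models the conditional density of a response $y$ given $x\in\mathbb R^p$ through the projection of $x$ on a subspace $\mathcal S$ of dimension $d$. The smallest subspace that suffices is the central subspace $\mathcal S_0$, and its dimension $d_0$ is rarely known. When $d>d_0$, every subspace containing $\mathcal S_0$ is correct. How the posterior divides its mass among these subspaces is the subject of this paper.

Tokdar, Zhu and Ghosh (2010), hereafter TZG, combined subspace projection with a logistic Gaussian process prior on the link. They proved consistency for $d=d_0$ and left other values of $d$ open. They also proposed to estimate $d_0$ from the radius of a credible ball, expecting that for $d>d_0$ the posterior would spread over all subspaces containing $\mathcal S_0$. This avoids marginal likelihoods, but it came without a proof.

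Later theory has addressed neighboring questions. Tokdar (2011) obtained contraction rates for the link that adapt to $d_0$. Jiang and Tokdar (2021) proved variable selection consistency for Gaussian process regression with Gaussian predictors and a truth of limited smoothness. Odin, Bachoc and Lagnoux (2024) showed, in density estimation with a Hölder truth, that over-specified subspaces come close to containing $\mathcal S_0$. These results do not say where such subspaces lie. Outside the Bayesian literature, Ye and Weiss (2003) and Luo and Li (2016) estimate dimension from the bootstrap variability of eigenvectors of a matrix statistic.

The Bayesian question is harder because the link is infinite dimensional. A surplus direction offers a growing number of ways to fit noise, so the marginal likelihoods of two correct subspaces can differ by a diverging factor. Kullback-Leibler arguments control this factor only to within $e^{o(n)}$. The posterior can in fact collapse onto a single spurious subspace, as we show in Section 5.

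In this paper we show that, for Gaussian predictors, one extra hyperparameter removes the difficulty for all link priors at once. The model is given $d+1$ additional predictors that are never observed. Adding noise to an irrelevant predictor is then the same as transferring part of its coefficient to the unobserved ones, and this transfer has bounded prior cost. The result is an exact inequality for the marginal likelihood in which neither the sample size, the link prior nor the truth appears. From it we derive finite sample diffuseness, and, under the support and boundedness conditions stated below, root-$n$ contraction, consistency of the TZG rule and coverage bounds for credible intervals. Semiparametric posteriors usually need smoothness and no-bias conditions for conclusions of this kind (Castillo 2012).

Several earlier ideas are used. That Gaussian predictors protect index estimates from a wrong link goes back to Brillinger (1983) and Li and Duan (1989). Conditioning on everything except an irrelevant predictor is the device of Candès et al. (2018). The analytic tools are Gaussian inequalities of Nelson (1973) and Borell (1982, 1985).

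Section 2 gives the model and Section 3 describes the over-specified posterior. Section 4 treats dimension selection, credible intervals and correlated predictors. Section 5 contains two examples. Proofs are in the Appendix.

## 2 Model

The pairs $(x_i,y_i)$, $1\le i\le n$, are independent copies of $(x,y)$. Except in Section 4.3, $x\sim\mathrm{Normal}(0,I_p)$. The response lies in a closed subset of $\mathbb R$ with a reference measure $dy$ that is finite on compact sets, so it may be continuous or categorical. Its true conditional density is $f_0(y\mid x)$.

The directions along which $f_0$ is almost everywhere translation invariant form a linear space, whose orthogonal complement is $\mathcal S_0$. Write $P_{\mathcal S}$ for the orthogonal projection on $\mathcal S$, and $P_0=P_{\mathcal S_0}$. Then $y$ is independent of $x$ given $P_{\mathcal S}x$ exactly when $\mathcal S\supset\mathcal S_0$. Subspaces of equal dimension are compared in the metric
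$$\rho(\mathcal S,\mathcal S')=[1-\mathrm{tr}(P_{\mathcal S}P_{\mathcal S'})/\dim\mathcal S]^{1/2}.$$

A *link* is a positive measurable function $\varphi(u,y)$, $u\in\mathbb R^d$, that is a density in $y$ for every $u$. A *link prior* is the law of any jointly measurable random link. For a $p\times d$ matrix $B$ and a positive definite $d\times d$ matrix $\Lambda$, put $\mathcal S=\mathcal C(B)$, the column space of $B$, and
$$f_\theta(y\mid x)=\mathbb E\,\varphi(B'x+\Lambda^{1/2}\varepsilon,\,y),\qquad \varepsilon\sim\mathrm{Normal}(0,I_d).\tag{1}$$

The prior $\Pi_d$ on $\theta=(\varphi,\sigma,B,\Lambda)$ is as follows. The link $\varphi$ and the scale $\sigma>0$ are independent with arbitrary laws. Given them, $B$ has independent $\mathrm{Normal}(0,\sigma^2)$ entries and, independently, $\Lambda\sim\mathrm{Wishart}_d(d+1,\sigma^2I_d)$. Equivalently, we append $d+1$ unobserved standard normal coordinates to $x$ and $d+1$ rows to $B$. The posterior is denoted by $\Pi_d^{(n)}$.

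The prior on $B$ is that of TZG, who give $\sigma^2$ an inverse gamma law. The blur $\Lambda$ is the new ingredient. With their rescaling maps taken to be the identity, their link prior is
$$\varphi(u,y)=g_0(y)\,\frac{e^{W(u,G_0(y))}}{\int_0^1e^{W(u,s)}ds}.\tag{2}$$
Here $g_0$ is a fixed positive, bounded, continuous density on $\mathbb R$ with distribution function $G_0$. The process $W$ is centered Gaussian with covariance $\tau^2\exp\{-|u-u'|^2-\beta^2(s-s')^2\}$, and $(\tau,\beta)$ has any prior on $(0,\infty)^2$.

Our asymptotic results use the Kullback-Leibler condition
$$\Pi_d\{\theta:\mathbb E\log(f_0/f_\theta)<\epsilon\}>0\quad\text{for all }\epsilon>0.\tag{KL}$$
Unless indicated otherwise, probabilities and expectations over data refer to the truth. For the prior (2), condition (KL) holds for every $d\ge d_0$ as soon as $\mathbb E\log(f_0/g_0)<\infty$; see Lemma 6.5.

## 3 The Over-Specified Posterior

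Let $d\ge d_0$. We describe $\mathcal S$ by
$$\Delta(\mathcal S)=\|(I-P_{\mathcal S})P_0\|_{\rm op},\qquad N(\mathcal S)=\mathcal S\cap\mathcal S_0^\perp .$$
The first measures how far $\mathcal S$ is from containing $\mathcal S_0$. The second is its surplus part. Almost surely $N$ belongs to the Grassmannian $\mathcal N$ of $(d-d_0)$-dimensional subspaces of $\mathcal S_0^\perp$. Let $\nu$ be the uniform distribution on $\mathcal N$.

**Theorem 3.1.** *Let $d_0<d<p$ and $\kappa=d(p-d_0)$. The following hold for every link prior, every $f_0$ and every $n$.*

1. *For every Borel set $U\subset\mathcal N$ with $\nu(U)>0$, we have $\mathbb E\,\Pi_d^{(n)}(N\in U)=\nu(U)$ and*
$$\Pr\{\Pi_d^{(n)}(N\in U)\le\alpha\}\le 81\,\frac{\alpha}{\nu(U)}\,\log^\kappa(e/\alpha),\qquad 0<\alpha<1.\tag{3}$$
2. *There is a function $\omega$, depending only on $p$, with $\omega(r)\to0$ as $r\to0$ and*
$$\mathbb E\sup_{N'\in\mathcal N}\Pi_d^{(n)}\{\rho(N,N')\le r\}\le\omega(r).\tag{4}$$

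The identity for the mean follows from symmetry alone. It would also hold for a posterior that collapsed onto a uniformly distributed point. The content of the theorem is in (3) and (4), which concern the posterior given one data set: it is unlikely to neglect any given region, and it does not pile up anywhere.

In the directions that are identified, the posterior contracts.

**Theorem 3.2.** *Let $d_0\le d\le p$ and assume (KL).*

1. *For every $\eta>0$ there is $c>0$ such that, almost surely, $\Pi_d^{(n)}(\Delta\ge\eta)\le e^{-cn}$ for all large $n$.*
2. *Assume also that $\varphi\le M$ with prior probability one for some constant $M$, and that $f_0$, as a function of $(P_0x,y)$, is bounded away from zero on compact sets. Then $\Pi_d^{(n)}(\Delta>M_n/\sqrt n)\to0$ in probability for every $M_n\to\infty$.*

The bound on $\varphi$ is automatic for a categorical response. For a continuous response, all assumptions of part 2 hold if $|\log(f_0/g_0)|\le m$ and $W$ in (2) is clipped to $[-m,m]$. The truth need only be measurable, and no rate is required for estimating the link. The parametric rate arises because the total sensitivity of the log marginal likelihood to the irrelevant predictors is bounded. By exchangeability each observation receives a share of order $1/n$.

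**Remark.** When $\Delta$ is small, $\mathcal S$ is close to $\mathcal S_0\oplus N$. Hence, under (KL) and for $d_0<d<p$, the two theorems and the portmanteau theorem describe every subsequential limit in law of the posterior of $\mathcal S$. It is a random probability measure with no atoms, with support exactly $\{\mathcal S\supset\mathcal S_0\}$, and with uniform mean. It need not itself be uniform; see Example 1.

## 4 Inference

### 4.1 Selecting $\dim(\mathcal S)$

The TZG rule is the following. For each $d\le d_{\max}$, let $\hat{\mathcal S}$ minimize the posterior mean of $\rho^2(\mathcal S,\cdot)$, and put
$$\mathrm{rad}(d,\alpha)=\inf\{r:\Pi_d^{(n)}(\rho(\mathcal S,\hat{\mathcal S})>r)\le\alpha\}.$$
For $d\le d'$, the largest distance between two $d'$-dimensional subspaces containing a given $d$-dimensional one is
$$\overline{\mathrm{rad}}(d,d')=[1-\max(d,2d'-p)/d']^{1/2}.$$
The estimate $\hat d(\alpha)$ is any minimizer over $1\le d\le d_{\max}$ of
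$$\mathrm{dev}(d,\alpha)=\frac1{d_{\max}-d+1}\sum_{d'=d}^{d_{\max}}|\mathrm{rad}(d',\alpha)-\overline{\mathrm{rad}}(d,d')|.$$

**Theorem 4.1.** *Let $1\le d_0\le d_{\max}<p$ and $\kappa=d_{\max}(p-d_0)$. Assume (KL) for $d_0\le d\le d_{\max}$.*

1. *For fixed $\alpha\in(0,1)$, $\limsup_n\Pr\{\hat d(\alpha)\ne d_0\}\le C\alpha\log^\kappa(e/\alpha)$, where $C$ depends only on $p$.*
2. *If $\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$, then $\Pr\{\hat d(\alpha_n)=d_0\}\to1$. For $\alpha_n=n^{-2}$, almost surely $\hat d(\alpha_n)=d_0$ for all large $n$.*

Thus the posterior tail probability $\alpha$ bounds the limiting frequentist error, up to a constant and a logarithmic factor. It matters in practice that $\alpha_n$ may decrease arbitrarily slowly, because a sampler cannot see very small posterior probabilities. The link priors of the candidate models need not be related to one another. With the prior (2), the rule is consistent for every truth with $\mathbb E\log(f_0/g_0)<\infty$ and $1\le d_0\le d_{\max}$. The restriction $d_{\max}<p$ is needed, since otherwise $\mathrm{dev}(p,\alpha)=0$.

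### 4.2 Credible Intervals

The same inequality prevents overconfidence about identified directions. Let $\mathbf e$ be a unit vector. Call a Borel set $U$ of $d$-dimensional subspaces a *side* for $\mathbf e$ if

- $U$ is invariant under the maps $I-(1-s)\mathbf{ee}'$, $s>0$, and
- $U$ and its image under $I-2\mathbf{ee}'$ are disjoint and together have full measure.

An example is $\{\mathcal S:a'P_{\mathcal S}\mathbf e>0\}$ for a nonzero $a\perp\mathbf e$, by the Sherman-Morrison formula.

**Theorem 4.2.** *Let $1\le d<p$ and $0<\alpha<1$.*

1. *Let $U$ be a side for some $\mathbf e\perp\mathcal S_0$. For every link prior, every $f_0$ and every $n$, $\Pr\{\Pi_d^{(n)}(\mathcal S\in U)\le\alpha\}$ is at most $162\,\alpha\log^d(e/\alpha)$. If $d=1$ it is at most $2\alpha$.*
2. *Let $d=d_0$ and assume (KL). Write $\mathcal S$ as the column space of $\binom{I_d}{\Gamma}$, and suppose $\mathcal S_0$ has this form with $\Gamma=\Gamma_0$. The probability that the equal-tailed $1-\alpha$ credible interval for an entry of $\Gamma$ misses its true value has limit superior at most $162\,\alpha\log^d(2e/\alpha)$. If $d=1$ the limit superior is at most $2\alpha$.*

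In a single index model satisfying (KL), a 95% credible interval therefore has asymptotic coverage at least 90%, with no Bernstein-von Mises theorem required. Under the assumptions of Theorem 3.2(2) its length is $O_P(n^{-1/2})$.

### 4.3 Correlated Predictors

With the scale prior used by TZG, the covariance of the predictors need not be known.

**Proposition 4.3.** *Let $x\sim\mathrm{Normal}(0,\Sigma)$ with $\Sigma$ positive definite, and let $\sigma^2$ have an inverse gamma prior. Define $N$, $\mathcal N$ and $\nu$ using the inner product $a'\Sigma b$. Then (3), (4), Theorem 3.2 and Theorem 4.1 remain true, with the multiplicative constants and $\omega$ allowed to depend on $p$, $\Sigma$ and the prior of $\sigma$.*

## 5 Illustration

In both examples $p=2$, $d=1$, $\sigma=1$, and $y$ is uniform on $\{-1,1\}$ and independent of $x$. Thus $d_0=0$.

**Example 1.** The limit in Section 3 can be random. Take the fixed link $\varphi(u,y)=\Phi(yu)$. Then (1) is probit regression with coefficient $b=B/\sqrt{1+\Lambda}$, whose prior density is positive and continuous. The Fisher information at $b=0$ is a multiple of $I_2$. By the parametric Bernstein-von Mises theorem, the posterior of $\mathcal S$ converges in law to the conditional distribution, given $\xi$, of the line through $\xi+\xi'$. Here $\xi,\xi'$ are independent standard normal vectors.

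**Example 2.** Without blur the posterior can collapse, even under (KL). Set $\Lambda=0$ and $\varphi(u,y)=(1+h\,y\,\mathrm{sign}\,u)/2$, where $h$ has density proportional to $e^{-1/h}$ on $(0,1/2)$. Condition (KL) holds because $h$ can be arbitrarily small. For $b=B/|B|$ let $X(b)=\sum_iy_i\,\mathrm{sign}(b'x_i)$. The posterior density of $b$ on the circle is proportional to $m(X(b))$, where
$$m(X)=\int_0^{1/2}(1-h^2)^{n/2}\exp\{X\,\mathrm{artanh}\,h-1/h\}\,dh.$$

Fix $C$ and let $|X|\le C\sqrt n$. The range $h\le n^{-2/5}$ contributes at most $\exp(2Cn^{1/10}-n^{2/5})$. The range $n^{-1/3}\le h\le2n^{-1/3}$ contributes at least $\exp(-C'n^{1/3})$. Hence $(\log m)'(X)\ge n^{-2/5}/2$ for large $n$, and a gap of $\eta\sqrt n$ in $X$ produces a density ratio of at least $\exp(\eta n^{1/10}/2)$.

By Donsker's theorem, $X/\sqrt n$ converges in the uniform norm to a continuous Gaussian process on the circle with nondegenerate increments. That process has a unique maximizer (Kim and Pollard 1990, Lemma 2.6). The posterior therefore converges in law to a point mass, although no direction carries any information. Both (3) and (4) fail.

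## 6 Discussion

There is a statistical reason why blur helps. Chesher (1984) showed that the score for unobserved heterogeneity measures the failure of the information equality. Fitting $\Lambda$ lets the model respond whenever its scores are more variable than its curvature suggests, which is the situation in which a posterior becomes overconfident. Lemma 6.1 can be read as an exact, global form of this correction.

The results have three limitations. First, they concern the blurred model. Example 2 shows that some modification is necessary if all link priors are to be covered, but we have not settled the unblurred logistic Gaussian process. Second, the proofs use Gaussian predictors in an essential way. Third, the factor $\log^\kappa(e/\alpha)$ makes the general bounds numerically weak at conventional levels. Their strength is that they are uniform in the sample size, the truth and the link prior. We do not know whether the factor 2 in Theorem 4.2 can be replaced by 1.

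## Appendix: Technical Details

Fix a nonzero subspace $V\subset\mathcal S_0^\perp$, and in this appendix let $\kappa=d\dim V$. Put $v_i=P_Vx_i$ and $z_i=x_i-v_i$. The vector $v=(v_1,\dots,v_n)$ has the standard Gaussian law $\gamma$ on $V^n$ and is independent of $(z_i,y_i)_{i\le n}$. In Lemmas 6.1-6.4 and the proof of Theorem 3.1 we condition on the latter.

Let $v'=e^{-t}v+\sqrt{1-e^{-2t}}\,\tilde v$, with $\tilde v$ an independent copy of $v$. The pair $(v,v')$ is exchangeable, and $O_tF(v)=\mathbb E[F(v')\mid v]$ is the Ornstein-Uhlenbeck semigroup. Write $\|F\|_a=(\mathbb EF^a)^{1/a}$ for $F\ge0$ and $a\ne0$. We use three known inequalities.

- **(G1)** $\mathbb E F(v)F(v')\le\|F\|^2_{1+e^{-t}}$ (Nelson 1973).
- **(G2)** If $a<0<b<1$ and $e^{2t}=(1-a)/(1-b)$, then $\|O_tF\|_a\ge\|F\|_b$ (Borell 1982).
- **(G3)** Among sets $D_1,D_2$ of given Gaussian measures, $\Pr(v\in D_1,v'\in D_2)$ is largest for nested half-spaces (Borell 1985).

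Define a flow $\theta_t=(\varphi,\sigma,B_t,\Lambda_t)$, $t\ge0$, by
$$B_t=(I-P_V)B+e^{-t}P_VB,\qquad\Lambda_t=\Lambda+(1-e^{-2t})B'P_VB.$$
Call $g$ *invariant* if $g(\theta_t)=g(\theta)$ for all $t$ and $\theta$. For bounded $g\ge0$ let
$$T_g(v)=\int g(\theta)\prod_{i=1}^nf_\theta(y_i\mid z_i+v_i)\,\Pi_d(d\theta).$$
We write $T_U$ when $g=1_U$, and $T$ when $g=1$. Since $\mathbb E_vT$ integrates to one over $(y_1,\dots,y_n)$, almost surely $T\in L^1(\gamma)$. We work on this event.

**Lemma 6.1.** *If $g$ is invariant, then $O_tT_g(v)\le e^{\kappa t}T_g(v)$ for all $v$ and $t\ge0$.*

*Proof.* Given $v_i$, the vector $B'(z_i+v_i')+\Lambda^{1/2}\varepsilon$ is normal with mean $B_t'x_i$ and covariance $\Lambda_t$. The $v_i'$ are conditionally independent, so
$$O_t\prod_if_\theta(y_i\mid x_i)=\prod_if_{\theta_t}(y_i\mid x_i).\tag{5}$$

A Wishart density with $d+1$ degrees of freedom has no determinant factor. Given $(\varphi,\sigma)$, the Lebesgue density of $(B,\Lambda)$ on $\{\Lambda\succ0\}$ is therefore proportional to
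$$\exp\{-\mathrm{tr}(B'B+\Lambda)/2\sigma^2\}.$$
The flow preserves $B'B+\Lambda$ and maps this domain injectively into itself. Its Jacobian matrix is block triangular with determinant $e^{-\kappa t}$. Hence $\int H(\theta_t)\,d\Pi_d\le e^{\kappa t}\int H\,d\Pi_d$ for every $H\ge0$. Apply this to $H=g\prod_if_\theta(y_i\mid x_i)$, using (5) and Tonelli's theorem. □

The first part of the next lemma is a dimension-free analogue of Moser's weak Harnack inequality.

**Lemma 6.2.** *Let $g$ be invariant with $\int g\,d\Pi_d>0$.*

1. *For $a<0<b<1$, $\|T_g\|_b\le\left(\frac{1-a}{1-b}\right)^{\kappa/2}\|T_g\|_a$.*
2. *$\log T_g\in L^2(\gamma)$ and $\sum_{i=1}^n\mathbb E\,\mathrm{Var}_{v_i}(\log T_g)\le\kappa$, where $\mathrm{Var}_{v_i}$ is the variance over $v_i$ alone.*

*Proof.* Part 1 follows from (G2) and Lemma 6.1. Since $T_g>0$, it shows that $T_g$ has negative moments. Together with $T_g\in L^1$ this gives $F=\log T_g\in L^2$.

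By exchangeability and Lemma 6.1,
$$1+\tfrac12\mathbb E\{F(v')-F(v)\}^2\le\mathbb E\cosh\{F(v')-F(v)\}=\mathbb E\frac{T_g(v')}{T_g(v)}\le e^{\kappa t}.$$
Let $c_k$ be the coefficients of $F$ in the orthonormal Hermite basis, with $|k|$ the degree. The display says that $\sum_k(1-e^{-t|k|})c_k^2\le e^{\kappa t}-1$. Dividing by $t$ and letting $t\to0$ gives $\sum_k|k|c_k^2\le\kappa$. Finally, $\mathbb E\,\mathrm{Var}_{v_i}F$ is the sum of $c_k^2$ over the polynomials involving $v_i$, and each polynomial involves at most $|k|$ of the $v_i$. □

An orthogonal map $R$ of $V$, extended by the identity on $V^\perp$, acts on parameters by $B\mapsto RB$. This action preserves $\Pi_d$ and commutes with the flow. Let $dR$ denote Haar probability measure.

**Lemma 6.3.** *Let $U$ be an invariant set of parameters with $\int1_U(R\theta)\,dR=u>0$ for $\Pi_d$-almost every $\theta$. Then $\mathbb E\,\Pi_d^{(n)}(U)=u$ and*
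$$\Pr\{\Pi_d^{(n)}(U)\le\alpha\}\le81(\alpha/u)\log^\kappa(e/\alpha),\qquad0<\alpha<1.$$

*Proof.* We have $T_{RU}(Rv)=T_U(v)$ and $T(Rv)=T(v)$, so $(T_{RU},T)$ has the same law as $(T_U,T)$. Also $\int T_{RU}\,dR=uT$. This gives the mean.

For the tail we may assume $\alpha\le u/4$, since otherwise the bound exceeds one. Put
$$L=\log(1/\alpha),\qquad b=L/(L+1),\qquad\lambda=L/(L+2).$$
Draw $k=\lceil1/u\rceil\le2/u$ independent Haar elements $R_j$, and let $Y=\Pi_d^{(n)}(\bigcup_jR_jU)$. For fixed $v$, the mean of $Y$ is $1-(1-u)^k\ge1/2$. Moreover
$$YT^b\le(YT)^b\le\sum_jT_{R_jU}^b.$$
Taking expectations gives $\mathbb ET^b\le(4/u)\mathbb ET_U^b$.

Since $\lambda/b+\lambda/L=1$, Hölder's inequality and Lemma 6.2(1) with $a=-L$ yield
$$\{\mathbb E(T/T_U)^\lambda\}^{1/\lambda}\le\frac{\|T\|_b}{\|T_U\|_{-L}}\le(4/u)^{1+1/L}(L+1)^\kappa\le\frac{4e}u(L+1)^\kappa.$$
The last step uses $4/u\le1/\alpha$. By Markov's inequality the probability in question is at most $X^\lambda$, where $X=4e(\alpha/u)(L+1)^\kappa$. As $X\ge\alpha$, we have $X^\lambda\le X\alpha^{-2/(L+2)}\le e^2X$. Finally, $4e^3<81$. □

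**Proof of Theorem 3.1.** Take $V=\mathcal S_0^\perp$. The flow applies to $\mathcal S$ an invertible linear map that acts as a scalar on $V$, so it leaves $N$ unchanged. Part 1 is now Lemma 6.3.

For part 2, take $U\subset\mathcal N$ with $\nu(U)=u>0$, and define
$$K(N,N')=u^{-1}\int1\{N\in RU,\ N'\in RU\}\,dR.$$
Then $0\le K\le1$ and $K(N,N)=1$. The kernel is continuous, because translation is continuous in $L^2(dR)$. Let $\mu_v$ be the posterior law of $N$, and put
$$X(v,v')=\iint K\,d\mu_v\,d\mu_{v'}=u^{-1}\int\mu_v(RU)\,\mu_{v'}(RU)\,dR.$$

For fixed $v$, the function $g(\theta)=1-\frac12\int K(N(\theta),N')\,\mu_v(dN')$ is invariant. (Set $g=1$ on the invariant null set where $N\notin\mathcal N$.) Lemma 6.1 for this $g$, at the point $v$, reads
$$\mathbb E[T(v')\{1-\tfrac12X(v,v')\}\mid v]\le e^{\kappa t}\,T(v)\{1-\tfrac12X(v,v)\}.$$
Take logarithms, apply Jensen's inequality and average over $v$. The terms $\mathbb E\log T$ are finite and cancel. Since $-s\le\log(1-s/2)\le-s/2$ on $[0,1]$, we obtain
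$$\mathbb EX(v,v)\le2\kappa t+2\,\mathbb EX(v,v').$$

The variable $\mu_v(RU)$ lies in $[0,1]$ and has mean $u$. By (G1),
$$\mathbb EX(v,v')\le u^{-1}u^{2/(1+e^{-t})}=u^{\tanh(t/2)}.$$
Choose $r$ so small that $K\ge1/2$ on pairs at distance at most $2r$. Then
$$\mathbb E\sup_{N'}\mu_v\{\rho(N,N')\le r\}^2\le2\,\mathbb EX(v,v)\le4\kappa t+4u^{\tanh(t/2)}.$$
The right side is made arbitrarily small by choosing first $t$ and then $u$, which is possible because $\mathcal N$ has positive dimension. These choices depend only on $(p,d,d_0)$. □

**Proof of Theorem 3.2.** Let $Q_\theta$ and $Q_0$ be the joint laws of $(x,y)$ under $f_\theta$ and $f_0$. We use the theorem of Schwartz (1965) in the exponential form given by its proof; see Ghosal and van der Vaart (2017, Chapter 6). Under (KL), for each weak neighborhood of $Q_0$ there is $c>0$ such that the posterior mass of its complement is almost surely eventually at most $e^{-cn}$.

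*Part 1.* It suffices to show that some weak neighborhood of $Q_0$ excludes all $Q_\theta$ with $\Delta\ge\eta$. Otherwise there are $\theta_j$ with $Q_{\theta_j}\to Q_0$ and $\mathcal S_j\to\mathcal S_*$, where $\Delta(\mathcal S_*)\ge\eta$. Under $Q_{\theta_j}$, the vector $(I-P_{\mathcal S_j})x$ is independent of $(P_{\mathcal S_j}x,y)$. Independence survives weak limits. Hence, under $Q_0$, $y$ is independent of $x$ given $P_{\mathcal S_*}x$. This forces $\mathcal S_*\supset\mathcal S_0$, a contradiction.

*Part 2.* We may assume $0<d_0<p$. For a smooth, compactly supported function $\psi$ of $(P_0x,y)$, let
$$m_\psi(\theta)=\mathbb E_\theta[x\psi-\nabla_x\psi].$$
For a unit vector $a\perp\mathcal S$, the variable $a'x$ is under $Q_\theta$ standard normal and independent of $y$ and the orthogonal coordinates. Stein's identity gives $a'm_\psi(\theta)=0$. Thus $m_\psi(\theta)\in\mathcal S$.

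The component $P_0m_\psi(\theta)$ is a weakly continuous function of $Q_\theta$. Its values at $Q_0$ span $\mathcal S_0$ as $\psi$ varies. Indeed, if $a\in\mathcal S_0$ is orthogonal to all of them, then the distributional derivative of $f_0$ along $a$ vanishes, so $a\perp\mathcal S_0$ and $a=0$.

Choose $\psi_1,\dots,\psi_{d_0}$ giving a basis. On a weak neighborhood of $Q_0$, every unit vector of $\mathcal S_0$ equals $\sum_jc_jP_0m_{\psi_j}(\theta)$ with uniformly bounded $c_j$. Since $\sum_jc_jm_{\psi_j}(\theta)\in\mathcal S$, on this neighborhood
$$\Delta(\mathcal S)\le C\max_j|(I-P_0)m_{\psi_j}(\theta)|.$$
By Markov's inequality it remains to prove, for fixed $\psi$ and a unit vector $\mathbf e\perp\mathcal S_0$, that
$$\mathbb E\int|\ell|\,d\Pi_d^{(n)}=O(n^{-1/2}),\qquad\ell(\theta)=\mathbb E_\theta[(\mathbf e'x)\psi].\tag{6}$$

Take $V=\mathrm{span}(\mathbf e)$, so that $\kappa=d$. By (5) for one observation and self-adjointness of $O_t$, we have $\ell(\theta_t)=e^{-t}\ell(\theta)$. Hence $U=\{\ell>0\}$ is invariant. We may assume it has positive prior mass.

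Let $q(y\mid x)=\int f_\theta(y\mid x)\,\Pi_d^{(n)}(d\theta\mid U)$. Regard $(x,y)$ as observation $n+1$. Then $q$ is the ratio of $T_U$ for $n+1$ observations to $T_U$ for $n$ observations, and the denominator does not involve $x$. Apply Lemma 6.2(2) to the $n+1$ observations and average over all the data. By exchangeability the $n+1$ terms are equal, so
$$\mathbb E\,\mathrm{Var}_{\mathbf e'x}\{\log q(y\mid x)\}\le d/(n+1).\tag{7}$$

Since $q\le M$, we have $\mathrm{Var}_{\mathbf e'x}(q)\le M^2\mathrm{Var}_{\mathbf e'x}(\log q)$. Neither $\psi$ nor $f_0$ depends on $\mathbf e'x$. Two applications of the Cauchy-Schwarz inequality give
$$\begin{aligned}\int\ell_+\,d\Pi_d^{(n)}&\le\mathbb E_x\int(\mathbf e'x)\,\psi\,q\,dy\\&\le M\,\mathbb E_x\int|\psi|\,\{\mathrm{Var}_{\mathbf e'x}\log q\}^{1/2}dy\\&\le M\Big\{\mathbb E_x\int\frac{\psi^2}{f_0}\,dy\Big\}^{1/2}\Big\{\mathbb E_x\int f_0\,\mathrm{Var}_{\mathbf e'x}(\log q)\,dy\Big\}^{1/2}.\end{aligned}$$
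The first braced factor is finite by assumption, and (7) bounds the mean of the second. Repeating the argument for $-\ell$ proves (6). □

**Proof of Theorem 4.1.** We may assume $\alpha<1/2$. Put $\eta=p^{-3/2}/7$. Fix $d_0\le d\le d_{\max}$, and let $\mathcal F$ be the set of $d$-dimensional subspaces containing $\mathcal S_0$.

By compactness there is $\eta'>0$ such that $\Delta(\mathcal S)<\eta'$ implies $\rho(\mathcal S,\mathcal F)\le\eta$, and also $\rho(\mathcal S,\mathcal S_0\oplus N(\mathcal S))\le\eta$ when $N(\mathcal S)\in\mathcal N$. For the second claim, note that if $\mathcal S_j\to\mathcal S_*\in\mathcal F$ and $N(\mathcal S_j)\to N_*$, then $N_*\subset\mathcal S_*\cap\mathcal S_0^\perp$, and the dimensions agree.

The center $\hat{\mathcal S}$ is a leading eigenspace of $\bar P=\int P_{\mathcal S}\,d\Pi_d^{(n)}$. The eigenvalues of $\bar P$ lie in $[0,1]$ and sum to $d$, so those after the first $d$ are at most $d/(d+1)$. For a unit vector $s\in\mathcal S_0$,
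$$1-\int\Delta^2d\Pi_d^{(n)}\le s'\bar Ps\le1-\frac{|(I-P_{\hat{\mathcal S}})s|^2}{d+1}.$$
Hence $\Delta(\hat{\mathcal S})\to0$ almost surely, by Theorem 3.2(1). For fixed $\alpha$, or for $\alpha=\alpha_n$ with $\log(1/\alpha_n)=o(n)$, it follows that almost surely, for all large $n$,
$$\Delta(\hat{\mathcal S})<\eta'\quad\text{and}\quad\Pi_d^{(n)}(\Delta\ge\eta')\le\alpha.\tag{8}$$

Cover $\mathcal N$ by finitely many nonempty open sets $U_j$ whose images under $N\mapsto\mathcal S_0\oplus N$ have diameter at most $\eta$. By (3), outside an event of probability at most $C\alpha\log^{d(p-d_0)}(e/\alpha)$,
$$\Pi_d^{(n)}(N\in U_j)>2\alpha\quad\text{for all }j.\tag{9}$$
When $d=d_0$, $\mathcal N$ is a single point and (9) is trivial.

Assume (8) and (9), and choose $\mathcal S_*\in\mathcal F$ within $\eta$ of $\hat{\mathcal S}$. The largest distance from $\mathcal S_*$ to a point of $\mathcal F$ is $\bar r=\overline{\mathrm{rad}}(d_0,d)$. By (8), $\mathrm{rad}(d,\alpha)\le\bar r+2\eta$. Now take a $U_j$ whose image contains a farthest point. The set $\{N\in U_j,\ \Delta<\eta'\}$ has posterior mass greater than $\alpha$, and its members are at distance at least $\bar r-3\eta$ from $\hat{\mathcal S}$. Thus
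$$|\mathrm{rad}(d,\alpha)-\overline{\mathrm{rad}}(d_0,d)|\le3\eta.\tag{10}$$

Suppose (10) holds for all $d_0\le d\le d_{\max}$. Then $\mathrm{dev}(d_0,\alpha)\le3\eta$. Note that $\overline{\mathrm{rad}}(d,d)=0$, and that $\overline{\mathrm{rad}}(d,d')\ge p^{-1/2}$ for $d<d'<p$. For $d\ne d_0$, the term $d'=\max(d,d_0)$ alone gives
$$\mathrm{dev}(d,\alpha)\ge(p^{-1/2}-3\eta)/p\ge4\eta.$$
Therefore $\hat d(\alpha)=d_0$. This proves both statements in probability. For $\alpha_n=n^{-2}$ the failure probabilities of (9) are summable, and the Borel-Cantelli lemma applies. □

**Lemma 6.4.** *Let $0<F\in L^1(\gamma)$ satisfy $O_tF\le e^tF$ for all $t\ge0$. For $K>1$,*
$$\gamma\{v:F(v)\ge KF(-v)\}\le2/(K+1).$$

*Proof.* Fix $\epsilon>0$ and let $D=\{v:\epsilon\le F(v)<\infty,\ F(v)\ge KF(-v)\}$. It suffices to bound $\beta=\gamma(D)$, which we may assume is positive. The sets $D$ and $-D$ are disjoint, so $\beta\le1/2$.

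Fix $t>0$. Let $Jh(v)=h(-v)$, let $\chi$ be multiplication by $1_D$, and put
$$Q=e^{-t}O_t,\qquad G=\sum_{k\ge0}Q^k,\qquad H=\sum_{k\ge0}\{(I-\chi)Q\}^k\chi,\qquad A=\chi JH.$$
These operators are bounded on $L^2(\gamma)$. They preserve positivity, so they also act on all nonnegative functions.

Iterating $F\ge\chi F+(I-\chi)QF$ gives $HF\le F$. Consequently
$$A\chi F\le\chi JF\le K^{-1}\chi F.\tag{11}$$
If $h\in L^2(D)$, then $Gh=h+QGh$ implies $Gh=\chi Gh+(I-\chi)QGh$, and iteration gives $HGh=Gh$.

On $L^2(D)$, the operator $G_D=\chi G\chi$ satisfies $G_D\succeq I$, since $Q$ is positive semidefinite. By the last paragraph $AG_D=\chi JG\chi$, which is self-adjoint because $J$ and $G$ commute. Hence $\tilde A=G_D^{-1/2}AG_D^{1/2}$ is self-adjoint.

Let $w=G_D^{1/2}1_D$. The function $G_D1_D$ is bounded, so it is at most $c\chi F$ for some $c$. For even $k$, Jensen's inequality for the spectral measure of $\tilde A$, followed by (11), gives
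$$\Big(\frac{\langle w,\tilde Aw\rangle}{\|w\|^2}\Big)^k\le\frac{\langle w,\tilde A^kw\rangle}{\|w\|^2}=\frac{\langle1_D,A^kG_D1_D\rangle}{\|w\|^2}\le\frac{c\,\mathbb EF}{\|w\|^2}K^{-k}.$$
Taking $k$-th roots and letting $k\to\infty$, we obtain
$$K\langle1_{-D},G1_D\rangle\le\langle1_D,G1_D\rangle.\tag{12}$$

Choose $a\ge0$ with $1-\Phi(a)=\beta$. Let $\Psi(r)=\Pr(\xi>a,\xi'>a)$ for standard normal variables with correlation $r$. Applying (G3) to $D$ and $D$, and then to $D$ and the complement of $-D$, gives
$$\langle1_D,O_s1_D\rangle\le\Psi(e^{-s}),\qquad\langle1_{-D},O_s1_D\rangle\ge\Psi(-e^{-s}).$$
Insert these in (12), multiply by $t$ and let $t\to0$. The Riemann sums converge, and
$$K\int_{-1}^0\Psi(r)\,dr\le\int_0^1\Psi(r)\,dr.$$

By Gaussian integration by parts, $\Psi(r)$ is the derivative in $r$ of $\mathbb E(\xi-a)_+(\xi'-a)_+$. Write $m_j=\mathbb E(\xi-a)_+^j$. The two integrals are then $m_1^2$ and $m_2-m_1^2$, so $(K+1)m_1^2\le m_2$. The normal law has decreasing mean residual life, whence
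$$m_2=2\int_a^\infty\mathbb E(\xi-s)_+\,ds\le\frac{2m_1}\beta\int_a^\infty\{1-\Phi(s)\}\,ds=\frac{2m_1^2}\beta.$$
Thus $\beta\le2/(K+1)$. □

**Proof of Theorem 4.2.** Take $V=\mathrm{span}(\mathbf e)$, so that $\kappa=d$. A side satisfies the assumptions of Lemma 6.3 with $u=1/2$, which gives the first bound of part 1.

Let $d=1$. We may assume $\alpha<1/2$. Since $T(v)=T_U(v)+T_U(-v)$, the event $\Pi_1^{(n)}(\mathcal S\in U)\le\alpha$ is the event $T_U(-v)\ge KT_U(v)$ with $K=(1-\alpha)/\alpha$. Lemmas 6.1 and 6.4 and the symmetry of $\gamma$ bound its probability by $2\alpha$.

For part 2, consider the entry $(l,j)$. Let $b_1,\dots,b_d$ be the columns of $\binom{I_d}\Gamma$. Let $\mathbf e$ be the $l$-th row of $(-\Gamma_0,\,I_{p-d})$, normalized to unit length, with coordinates $\mathbf e_k$. Then $\mathbf e\perp\mathcal S_0$, and $\mathbf e'b_j$ has the sign of $(\Gamma-\Gamma_0)_{lj}$.

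For almost every $\mathcal S$, and for every $\mathcal S$ near $\mathcal S_0$, there is a unique $\tilde b\in\mathcal S$ such that the first $d$ coordinates of $(I-\mathbf{ee}')\tilde b$ form the $j$-th unit vector. Let $U$ be the set of $\mathcal S$ for which $\tilde b$ exists, is unique and satisfies $\mathbf e'\tilde b>0$. Stretching or reflecting $\mathcal S$ along $\mathbf e$ does the same to $\tilde b$, and $\mathbf e'\tilde b\neq0$ almost everywhere. So $U$ and its mirror image are sides.

Comparing the first $d$ coordinates gives $\tilde b=b_j+(\mathbf e'\tilde b)\sum_{k\le d}\mathbf e_kb_k$. Therefore
$$\mathbf e'b_j=(\mathbf e'\tilde b)\Big\{1-\sum_{k\le d}\mathbf e_k\,\mathbf e'b_k\Big\}.$$
The braced factor is positive near $\mathcal S_0$. By Theorem 3.2(1), the posterior probabilities of $U$ and of $\{\Gamma_{lj}>\Gamma_{0,lj}\}$ differ by $o_P(1)$. If the interval misses $\Gamma_{0,lj}$, one of the two sides therefore has posterior mass at most $\alpha/2+o_P(1)$. Apply part 1 to each side at level $\alpha/2+\epsilon$, and let $\epsilon\to0$. □

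**Proof of Proposition 4.3.** Put $\tilde x=\Sigma^{-1/2}x$ and $\tilde B=\Sigma^{1/2}B$, so that $\tilde B'\tilde x=B'x$. After integrating out $\sigma$, the prior density of $(\tilde B,\Lambda)$ is proportional to
$$\{c+\mathrm{tr}(\tilde B'\Sigma^{-1}\tilde B)+\mathrm{tr}\,\Lambda\}^{-m}$$
for some $c,m>0$. Its ratio to the same expression with $\Sigma=I$ is bounded above and away from zero. Every prior and posterior probability is therefore within a constant factor of its value in the model of Section 2 for the data $(\tilde x_i,y_i)$.

The map $\mathcal S\mapsto\Sigma^{1/2}\mathcal S$ is bi-Lipschitz, carries one central subspace to the other and preserves inclusion. This transfers (3), (4) and Theorem 3.2. The proof of Theorem 4.1 uses only these results and applies unchanged. □

**Lemma 6.5.** *Let $d\ge d_0$. The prior (2) satisfies (KL) if $\mathbb E\log(f_0/g_0)<\infty$. With $W$ clipped to $[-m,m]$, it satisfies (KL) if $|\log(f_0/g_0)|\le m$.*

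*Proof.* After transforming $y$ by $G_0$, we may assume $y\in[0,1]$ and $g_0=1$. Choose a $p\times d$ matrix $B_0$ with column space $\mathcal S_0$. Write $\varphi_w$ for (2) with $W=w$.

Let $w_m$ be $\log f_0$ clipped to $[-m,m]$, viewed as a function of $(B_0'x,y)$. Then $\int e^{w_m}dy\le1+e^{-m}$, and $\mathbb Ew_m\to\mathbb E\log f_0$ as $m\to\infty$. So the divergence of $\varphi_{w_m}(B_0'x,\cdot)$ from $f_0$ tends to zero. In the clipped case it is already zero at the given $m$. By Lusin's theorem and dominated convergence, for any $\epsilon>0$ there is a continuous, compactly supported $w$, with $|w|\le m$ for a suitable $m$, whose divergence is below $\epsilon$.

Let $\|h\|_*=\sup|h(u,s)|/(1+|u|)$. Then $|\log\varphi_W-\log\varphi_w|\le2(1+|u|)\|W-w\|_*$, and this remains true after clipping $W$. By Jensen's inequality, for $(B,\Lambda)$ near $(B_0,0)$,
$$\mathbb E\log(f_0/f_\theta)\le\mathbb E\log f_0-\mathbb E\log\varphi_w(B'x+\Lambda^{1/2}\varepsilon,y)+C\|W-w\|_*.$$
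The middle term is continuous in $(B,\Lambda)$, and every neighborhood of $(B_0,0)$ has positive prior mass.

It remains to show that $\|W-w\|_*$ is small with positive probability. Given $(\tau,\beta)$, the stationary field $W$ grows at most logarithmically. It is therefore a Gaussian element of the separable Banach space of continuous $h$ for which $h/(1+|u|)$ vanishes at infinity. Every continuous linear functional on this space is integration against a finite signed measure. If the functional has variance zero, the Fourier transform of that measure vanishes, because the spectral density of $W$ is positive. The functional is then zero. Hence the support of $W$, a closed linear subspace, is the whole space. □
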